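\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Dimensionality Reduction from $\ell_2$ to $\ell_p$\\ for Every Finite $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $p\in[1,2]$, Chiclana and Iwen gave a random linear map that embeds $n$ points of $\ell_2^d$ almost isometrically into $\ell_p^k$ with $k=\mathcal O(\varepsilon^{-2}\log n)$, and that runs in time $\mathcal O(d\log k)$ when $k\le d^{1/4}$. We extend their theorem to every finite $p$, with target dimension
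\[
k=\mathcal O_p\big(\varepsilon^{-2}\log n+\varepsilon^{-1}(\log n/\log\log n)^{p/2}\big).
\]
The embedding consists of an oblivious linear map, which runs in time $\mathcal O(d\log k)$ when $k\le\sqrt d/\log^2d$, and a data-dependent correction of a vanishing fraction of the images. No correction is needed for $p\le2$. For $p>2$ it cannot be avoided, since linear maps require dimension of order $(\log n)^{p/2}$. A matching lower bound shows that, for fixed $p>2$ and fixed distortion, the optimal dimension is $\Theta((\log n/\log\log n)^{p/2})$. This closes the gap between the Gaussian upper bound and a recent lower bound of Naor and Ren, neither of which is sharp.
\end{abstract}

\section{Introduction}\label{sec:intro}

By the Johnson--Lindenstrauss (JL) lemma \cite{JL}, every set $X\subseteq\R^d$ of $n$ points admits a map $F\colon X\to\R^k$ with $k=\mathcal O(\varepsilon^{-2}\log n)$ for which
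\begin{equation}\label{eq:JL}
(1-\varepsilon)\|x-y\|_2\le\|F(x)-F(y)\|_p\le(1+\varepsilon)\|x-y\|_2\qquad\forall\,x,y\in X
\end{equation}
holds with $p=2$. The map can be linear, drawn without knowledge of $X$, and fast to apply. Chiclana and Iwen \cite[Theorem 1.1]{CI} obtain all of these properties for $p\in[1,2]$. Their map satisfies \eqref{eq:JL} with probability $1-\rho$ and takes time $\mathcal O(d\log k)$, provided that $C\varepsilon^{-2}\log(n/\rho)\le k\le d^{1/4}$.

For $p>2$, a single large coordinate can dominate the $\ell_p$ norm. Each row of a Gaussian matrix may stretch some pair of points by a factor $\sqrt{\log n}$, so about $(\log n)^{p/2}$ rows are needed to hide its contribution. No linear map does better in the worst case, even if it is tailored to $X$. Our main theorem shows that part of this cost is caused by very few points, and that it can be removed by moving their images.

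\begin{theorem}\label{thm:main}
For each $p\in[1,\infty)$ there are constants $C_p,a_p>0$ with the following property. Let $\varepsilon,\rho\in(0,1)$ and $n\ge2$, put $L=\log(16n/\rho)$, and suppose that
\begin{equation}\label{eq:k}
k\ge C_p\left(\frac{L}{\varepsilon^2}+\frac1\varepsilon\Big(\frac{L}{\log L}\Big)^{p/2}\right).
\end{equation}
The random linear map $\Psi\colon\R^d\to\R^k$ in \eqref{eq:Psi} can be applied in time $\mathcal O(d\log k+k^2\log^4k)$. For every $n$-point set $X\subseteq\R^d$ there is a random map $F\colon X\to\R^k$, defined on the same probability space, such that:
\begin{enumerate}[(i)]
\item $F$ satisfies \eqref{eq:JL} with probability at least $1-\rho$;
\item $\prob{F(x)\ne\Psi x}\le\exp(-L^{a_p})$ for every $x\in X$;
\item $F=\Psi|_X$ if $p\le2$, and also if $k\ge C_p(\varepsilon^{-2}L+\varepsilon^{-1}L^{p/2})$.
\end{enumerate}
\end{theorem}

The linear map is
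\begin{equation}\label{eq:Psi}
\Psi=k^{-1/p}\beta_p^{-1}\,G\Phi .
\end{equation}
Here $\Phi$ is the fast Euclidean embedding of Lemma~\ref{lem:fast}, $G$ is an independent standard Gaussian matrix with $k$ rows, and $\beta_p^p$ is the $p$-th absolute moment of a standard Gaussian variable. The law of $\Psi$ does not depend on $X$, and the running time is $\mathcal O(d\log k)$ whenever $k\le\sqrt d/\log^2d$.

Parts (i) and (ii) also give a guarantee for $\Psi$ alone. Put $\delta=\exp(-L^{a_p}/2)$. By Markov's inequality, with probability at least $1-\rho-\delta$ the map $\Psi$ preserves, up to $1\pm\varepsilon$, \emph{all} distances within a subset of at least $(1-\delta)n$ points of $X$.

Our second result shows that the dependence on $n$ in \eqref{eq:k} is optimal. Let $D_p(n,k)$ be the infimum of those $D$ for which every Euclidean set $X$ of at most $n$ points has a map $F\colon X\to\R^k$ with
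\begin{equation}\label{eq:distortion}
\|x-y\|_2\le\|F(x)-F(y)\|_p\le D\|x-y\|_2\qquad\forall\,x,y\in X.
\end{equation}
Define $D_p^{\rm lin}(n,k)$ in the same way using linear maps, which may depend on $X$.

\begin{theorem}\label{thm:opt}
Let $2<p<\infty$, $n\ge16$ and $k\ge C_p\log n$. Then
\[
D_p(n,k)=\Theta_p\left(1+k^{-1/p}\sqrt{\frac{\log n}{\log\log n}}\right),
\qquad
D_p^{\rm lin}(n,k)=\Theta_p\left(1+k^{-1/p}\sqrt{\log n}\right).
\]
Both lower bounds hold for every $k\ge1$.
\end{theorem}

The linear statement is classical and is included for comparison. For fixed $p>2$ and $\varepsilon\in(0,1)$, the two theorems show that the least $k$ for which \eqref{eq:JL} is always achievable is
\[
\Theta\big((\log n/\log\log n)^{p/2}\big).
\]

\subsection{Related Work}

Fast embeddings into $\ell_2$ and $\ell_1$ begin with Ailon and Chazelle \cite{AC}. Ailon and Liberty \cite{AL} reached time $\mathcal O(d\log k)$ for $k\le d^{1/2-\gamma}$, and the map of \cite{CI} is a variant of theirs. Dirksen, Mendelson and Stollenwerk \cite{DMS} treat $\ell_1$ in time $\mathcal O(d\log d)$ for much larger sets. Our linear map follows the known scheme of composing a randomly signed restricted isometry \cite{KW} with a dense matrix, as in \cite{BK}. We claim no novelty for that step.

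For $p=2$ the optimal dimension is known throughout the parameter range; see \cite{LN,Jain}. For $p>2$, a linear embedding of $\ell_2^m$ into $\ell_p^k$ with bounded distortion needs $k$ of order $m^{p/2}$ \cite{BDGJN}, and this order suffices \cite{FLM}. The sharp concentration of the $\ell_p$ norm of a Gaussian vector (see Paouris, Valettas and Zinn \cite{PVZ}) gives the dimension in Theorem~\ref{thm:main}(iii). To our knowledge, $\mathcal O((\log n)^{p/2})$ was the best upper bound at fixed distortion even for nonlinear maps.

Naor and Ren \cite{NR} recently proved that a net of the Euclidean sphere requires dimension $\Omega\big((\log n/(\log\log n)^2)^{p/2}\big)$ for arbitrary maps of bounded distortion. They deduced that the JL lemma fails in $\ell_p$ for $p>2$. Our lower bound uses their set and their idea of applying spherical concentration to each coordinate. It gains a factor by summing $p$-th moments instead of passing through $\ell_\infty$.

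A scalar, average-case relative of our upper bound is the work of Spalding-Jamieson \cite{SJ} on the optimal average distortion of non-expansive maps from Euclidean sets into the line. That work chains matchings, whereas our argument smooths Gaussian functionals and controls all coordinates jointly on every pair.

\subsection{Our Contribution}

The core of the paper is the following result. It lowers the large-deviation term $L^{p/2}$ of a Gaussian matrix by changing a few coordinates of a few images.

\begin{theorem}\label{thm:core}
Let $2<p<\infty$ and $a=(p-2)/(24p)$. There are constants $L_p,C_p$ such that the following holds for $L\ge L_p$ and $k\le L^p$. Let $X\subseteq\R^m$ have at most $e^L$ points, and let $G$ be a $k\times m$ standard Gaussian matrix. Then there is a map $f\colon X\to\R^k$, depending measurably on $G$, with these properties.
\begin{enumerate}[(a)]
\item For $x\in X$ and an integer $s\ge1$, the probability that $f(x)$ and $Gx$ differ in at least $s$ coordinates is at most $\exp(-sL^a)$.
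\item For distinct $x,y\in X$, with probability at least $1-5e^{-3L}$,
\begin{equation}\label{eq:core}
\left|\frac{\|f(x)-f(y)\|_p^p}{\|x-y\|_2^p}-k\beta_p^p\right|
\le C_p\left(\sqrt{kL}+\Big(\frac L{\log L}\Big)^{p/2}\right).
\end{equation}
\end{enumerate}
\end{theorem}

We approximate each row of $G$ by smooth functions on finer and finer scales. At any point of $X$, the expected squared gradients of these functions have total mass $\mathcal O(L)$ over all scales. Averaging over windows of about $\log L$ dyadic scales reduces this total to $\mathcal O(L/\log L)$. We then refine all coordinates together. A coordinate is frozen wherever its gradient becomes too long or aligns with that of an earlier coordinate. The surviving gradients are nearly orthogonal, so the very large increments of a pair have squared sum $\mathcal O(L/\log L)$.

Several ingredients are borrowed. Lemma~\ref{lem:mmse} is a case of Verd\'u's formula for mismatched estimation \cite{Verdu}. Regularizing a semiconvex function by a Moreau envelope is in the spirit of Lasry and Lions \cite{LL}. Gaining a factor $\log\log n$ by averaging over scales appears in \cite{FHRT}. Lowering a Lipschitz constant by a modification on a small set is the idea of Lipschitz truncation \cite{AF}.

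The results have three limitations. The running time in Theorem~\ref{thm:main} refers to $\Psi$, and we do not claim that the correction is fast to compute. The constants are not tracked. Finally, the term $\varepsilon^{-2}L$ is necessary up to a factor $\log(1/\varepsilon)$ for large $n$ by \cite[Theorem 1.2]{CI}, but we do not prove that the factor $\varepsilon^{-1}$ in the second term of \eqref{eq:k} is optimal.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects standard Gaussian estimates and constructs $\Phi$. In Section~\ref{sec:tech} we build the smooth approximations, define the corrected map and estimate its increments. Theorems~\ref{thm:core} and~\ref{thm:main} are proved in Section~\ref{sec:proofs}, and Theorem~\ref{thm:opt} in Section~\ref{sec:opt}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $|x|$ abbreviates $\|x\|_2$. The letter $C$ denotes an absolute constant, and $C_p,c_p$ denote positive constants depending only on $p$. Their values may change between occurrences. We write $[s]_T$ for the point of $[-T,T]$ nearest to $s$. Time counts real arithmetic operations.

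Let $g$ be a standard Gaussian vector. We use the following facts \cite{Ledoux,Pisier}. If $h$ is $b$-Lipschitz, then
\begin{equation}\label{eq:conc}
\prob{|h(g)-\E h(g)|>bt}\le2e^{-t^2/2}.
\end{equation}
For locally Lipschitz $h$ and $s\ge2$, the Poincar\'e and Maurey--Pisier inequalities read
\begin{equation}\label{eq:poincare}
\operatorname{Var}h(g)\le\E|\nabla h(g)|^2,\qquad
\|h(g)-\E h(g)\|_{L_s}\le C\sqrt s\,\big\||\nabla h(g)|\big\|_{L_s}.
\end{equation}
If $A$ is closed and $\prob{g\notin A}\le\alpha\le1/2$, then for $t\ge0$,
\begin{equation}\label{eq:iso}
\prob{\dist(g,A)>t}\le\alpha e^{-t^2/2}.
\end{equation}
This follows from Gaussian isoperimetry, because a standard Gaussian variable $\gamma$ satisfies $\prob{\gamma>u+t}\le e^{-t^2/2}\prob{\gamma>u}$ for $u\ge0$. The factor $\alpha$ in \eqref{eq:iso} will let us sum over infinitely many scales.

The next estimate is known (see \cite{PVZ}), and we include its short proof.

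\begin{lemma}\label{lem:gauss}
Let $p\in[1,\infty)$ and $L\ge1$, and let $\gamma$ be a standard Gaussian vector in $\R^k$. With probability at least $1-e^{-3L}$,
\[
\big|\|\gamma\|_p^p-k\beta_p^p\big|\le C_p\big(\sqrt{kL}+L^{\max\{1,p/2\}}\big).
\]
\end{lemma}

\begin{proof}
Let $h(\gamma)=\|\gamma\|_p^p$. For $p\ge2$ we have $|\nabla h|=p\|\gamma\|_{2p-2}^{p-1}$. The norm $\|\gamma\|_{2p-2}$ is $1$-Lipschitz and has mean at most $C_pk^{1/(2p-2)}$. By \eqref{eq:conc}, the $L_s$ norm of $|\nabla h|$ is therefore at most $C_p(\sqrt k+s^{(p-1)/2})$. For $p\le2$ we have $|\nabla h|\le2(\sqrt k+|\gamma|)$, whose $L_s$ norm is at most $C(\sqrt k+\sqrt s)$. Now apply \eqref{eq:poincare} and Markov's inequality with $s=3L$.
\end{proof}

A matrix $A$ is an \emph{$(s,\delta)$-restricted isometry} if $\big||Ax|^2-|x|^2\big|\le\delta|x|^2$ for all $s$-sparse $x$. We quote two results on such matrices.
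\begin{itemize}
\item If $q\ge2$ is a power of two, some choice of at most $C\delta^{-2}s\log^4q$ rows of the $q\times q$ Walsh--Hadamard matrix, with repetitions allowed, is an $(s,\delta)$-restricted isometry after rescaling \cite[Theorem 12.31]{FR}.
\item Let $A$ be an $(s,\delta/4)$-restricted isometry with $s\ge C\log(4N/\eta)$, and let $\Sigma$ be a diagonal matrix of independent random signs. With probability at least $1-\eta$, the matrix $A\Sigma$ preserves the squared norms of $N$ given vectors up to $1\pm\delta$ \cite[Theorem 3.1]{KW}.
\end{itemize}

\begin{lemma}\label{lem:fast}
Let $L=\log(16n/\rho)$ and $k\ge C\varepsilon^{-2}L$. There is a random linear map $\Phi\colon\R^d\to\R^m$ with $m\le C(d/k+k\log^4k)$ that can be applied in time $\mathcal O(d\log k)$. For each $n$-point set, it preserves all Euclidean distances up to $1\pm\varepsilon/3$ with probability at least $1-\rho/2$.
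\end{lemma}

\begin{proof}
If $d\le k$, take the identity. Otherwise let $q$ be the least power of two with $q\ge\min\{d,k^3\}$. The first quoted result gives a $(\lceil CL\rceil,\varepsilon/12)$-restricted isometry $A$ with $q$ columns and $\mathcal O(k\log^4k)$ rows. If it has more than $q$ rows, replace it by the identity. In either case $A$ can be applied in time $\mathcal O(q\log q)$.

Pad the input with zeros, multiply it by independent random signs, and apply $A$ to each of the $\lceil d/q\rceil\le1+d/k^3$ blocks. The block-diagonal matrix is a restricted isometry with the same parameters, so the second quoted result applies.
\end{proof}

\section{Technical Ingredients}\label{sec:tech}

Throughout this section we work under the assumptions of Theorem~\ref{thm:core}. A singleton needs no correction, so by scaling we assume that $\diam X=1$. Set
\[
M=L^a,\qquad K^2=\frac{4L}{\log M},\qquad\theta=\frac{\sqrt L}{M^3}.
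\]
Since $0<a<1/24$ and $k\le L^p$, we can choose $L_p$ so large that
\begin{equation}\label{eq:params}
M\ge2000,\qquad K\le\sqrt L,\qquad5M\le\theta\le\sqrt L/2,\qquad3kL\le e^M.
\end{equation}

\subsection{Smoothing a Gaussian functional}

For $\lambda>0$ define the smooth convex function
\[
V_\lambda(y)=\lambda^{-2}\log\sum_{z\in X}\exp\big(\lambda^2\ip yz-\lambda^2|z|^2/2\big),
\]
and let $\pi_\lambda=\nabla V_\lambda$. Thus $\pi_\lambda(y)$ is the average of the points $z\in X$ with weights proportional to $\exp(-\lambda^2|y-z|^2/2)$. Let $g$ be a standard Gaussian vector in $\R^m$.

\begin{lemma}[cf.\ \cite{Verdu}]\label{lem:mmse}
For every $x\in X$,
\[
\int_0^\infty\lambda\,\E|\pi_\lambda(x+g/\lambda)-x|^2\,d\lambda\le L.
\]
\end{lemma}

\begin{proof}
Put
\[
Q(\lambda)=\E\log\sum_{z\in X}\exp\big(\lambda\ip g{z-x}-\lambda^2|z-x|^2/2\big).
\]
Then $Q(0)\le L$, and the term $z=x$ shows that $Q\ge0$. Normalize the summands to form a probability distribution on $X$. Under it, $z-x$ has mean $\mu=\pi_\lambda(x+g/\lambda)-x$. Let $S$ be the corresponding mean of $|z-x|^2$. Differentiation gives $Q'(\lambda)=\E\ip g\mu-\lambda\E S$. By Gaussian integration by parts,
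\[
\E\ip g\mu=\E\operatorname{div}_g\mu=\lambda\E(S-|\mu|^2).
\]
Hence $Q'(\lambda)=-\lambda\E|\mu|^2$, and the claim follows by integration.
\end{proof}

The map $\pi_\lambda$ may have a large Lipschitz constant. Passing to a Moreau envelope removes this defect and keeps the preceding estimate.

\begin{lemma}\label{lem:smooth}
For $j\ge0$ there are $C^1$ functions $\psi_j\colon\R^m\times\R^m\to\R$ and functions $\sigma_j\colon\R^m\to[0,\infty)$ such that, with $v_j(g,x)=\nabla_x\psi_j(g,x)$, the following hold.
\begin{enumerate}[(a)]
\item $\sum_{j\ge0}\sigma_j(x)^2\le K^2$ for $x\in X$.
\item $v_j(g,\cdot)$ is $12M^j$-Lipschitz, and $\sigma_j$ is $6M^j$-Lipschitz.
\item $v_j(\cdot,x)$ is $2$-Lipschitz, $\E v_j(g,x)=0$, and $\E|v_j(g,x)|^2\le\sigma_j(x)^2$.
\item $\psi_0(g,\cdot)$ is $4$-Lipschitz on $X$.
\item For $x\in X$ and $1\le t\le\sqrt L$,
\[
\prob{|\psi_j(g,x)-\ip gx|>3t\sqrt L\,M^{1-j}}\le\sigma_j(x)^2e^{-t^2/2}.
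\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_\lambda(y)=\min_{y'}\{V_\lambda(y')+|y-y'|^2/2\}$, and let $P_\lambda(y)$ be the minimizer. By the standard properties of proximal maps \cite{Moreau}, $U_\lambda$ is $C^1$, both $P_\lambda$ and $\nabla U_\lambda$ are $1$-Lipschitz, and
\[
\nabla U_\lambda(y)=y-P_\lambda(y)=\pi_\lambda(P_\lambda(y)),\qquad P_\lambda(y+\pi_\lambda(y))=y.
\]
In particular, $\nabla U_\lambda$ takes values in the convex hull of $X$. Define
\[
\phi_\lambda(g,x)=\lambda\big(U_\lambda(2x+g/\lambda)-|x|^2\big),\qquad
w_\lambda(g,x)=\lambda\big(\nabla U_\lambda(2x+g/\lambda)-x\big).
\]
Then $\nabla_x\phi_\lambda=2w_\lambda$ and $\nabla_g\phi_\lambda=x+w_\lambda/\lambda$. The map $w_\lambda$ is $1$-Lipschitz in $g$ and $3\lambda$-Lipschitz in $x$. With $y=x+g/\lambda$ we also have
\begin{equation}\label{eq:w}
|w_\lambda(g,x)|=\lambda|P_\lambda(y+\pi_\lambda(y))-P_\lambda(y+x)|\le\lambda|\pi_\lambda(y)-x|.
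\end{equation}

Let $\nu_j$ be the probability measure $d\lambda/(\lambda\log M)$ on $[M^{j-1},M^j]$, and set
\[
\psi_j(g,x)=\int\big(\phi_\lambda(g,x)-\E\phi_\lambda(g,x)\big)\,d\nu_j,\qquad
\sigma_j(x)^2=4\int\E|w_\lambda(g,x)|^2\,d\nu_j.
\]
Part (a) follows from \eqref{eq:w} and Lemma~\ref{lem:mmse}. Since $v_j=2\int(w_\lambda-\E w_\lambda)\,d\nu_j$, parts (b) and (c) follow from the Lipschitz bounds on $w_\lambda$ and the inequalities of Minkowski and Jensen. On the convex hull of $X$ we have $|w_\lambda|\le\lambda$, so $|v_0|\le4$ there. This gives (d).

For (e), fix $x\in X$ and write $\sigma=\sigma_j(x)$ and $\bar\sigma=\max\{1,\sigma\}\le\sqrt L$. Put
\[
R(g)=M^{j-1}\big(\psi_j(g,x)-\ip gx\big),\qquad N(g)=\int|w_\lambda(g,x)|\,d\nu_j.
\]
Then $\E R=0$, $|\nabla R|\le N$, and $N$ is $1$-Lipschitz. By \eqref{eq:poincare}, $\E R^2\le\E N^2\le\sigma^2/4$. The complement of $A=\{|R|\le\bar\sigma,\ N\le\bar\sigma\}$ therefore has probability at most $\sigma^2/(2\bar\sigma^2)\le\min\{\sigma^2,1/2\}$. Within distance $t$ of $A$, integrating $\nabla R$ along a segment gives
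\[
|R|\le\bar\sigma+t(\bar\sigma+t)\le3t\sqrt L.
\]
Now apply \eqref{eq:iso}.
\end{proof}

\begin{corollary}\label{cor:tails}
Let $x\in X$, $|u|\le1$ and $t\ge1$. Each of the events
\[
|v_j(g,x)|>2\sigma_j(x)+5t,\qquad|\ip{v_j(g,x)}u|>5t
\]
has probability at most $\sigma_j(x)^2e^{-t^2/2}$.
\end{corollary}

\begin{proof}
Write $\sigma=\sigma_j(x)$. Lemma~\ref{lem:smooth}(c) and \eqref{eq:poincare} give $\E|v_j|^2\le\sigma^2$ and $\E\ip{v_j}u^2\le\min\{\sigma^2,4\}$. Hence the sets $\{|v_j|\le2\max\{1,\sigma\}\}$ and $\{|\ip{v_j}u|\le3\}$ have complements of probability at most $\min\{\sigma^2,1/2\}$. Apply \eqref{eq:iso} to each, using that $v_j$ is $2$-Lipschitz in $g$.
\end{proof}

\subsection{The corrected map}

Let $g_1,\dots,g_k$ be the rows of $G$. Write $\psi_{ij}=\psi_j(g_i,\cdot)$ and $v_{ij}=v_j(g_i,\cdot)$. Let $\bar v_{ij}(x)$ be the nearest point to $v_{ij}(x)$ in the centered ball of radius $3\sqrt L$. For $j\ge1$ define
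\[
b_{ij}=\left(\frac1\theta\max\left\{|v_{ij}|-2\sigma_j,\ \max_{i'<i}\frac{|\ip{\bar v_{ij}}{\bar v_{i'j}}|}{3\sqrt L}\right\}-1\right)_+,
\]
where an empty maximum is zero. This function detects a gradient that is too long or is aligned with an earlier one. The associated cutoffs are
\[
B_{ij}=\max_{1\le l\le j}2^{j-l}b_{il},\qquad\chi_{ij}=(1-B_{ij}^2)_+.
\]
Put
\begin{equation}\label{eq:T}
\Lambda_j=24M^j/\theta,\qquad T_j=6\sqrt L\,M^{3-j},\qquad\text{so that}\quad T_j\Lambda_j=144M^6.
\end{equation}
By Lemma~\ref{lem:smooth}(b), $b_{ij}$ is $\Lambda_j$-Lipschitz. So is $B_{ij}$, because $M\ge2$. Moreover $B_{i,j+1}\ge2B_{ij}$, which will keep the errors caused by the cutoffs from accumulating.

Define functions on $X$ by
\begin{equation}\label{eq:rec}
f_{i0}=\psi_{i0},\qquad f_{ij}=f_{i,j-1}+\chi_{ij}\,[\psi_{ij}-f_{i,j-1}]_{T_j}\quad(j\ge1).
\end{equation}
Since $\sum_jT_j<\infty$, the limits $f_i=\lim_jf_{ij}$ exist. They are measurable in $G$. The map of Theorem~\ref{thm:core} is $f=(f_1,\dots,f_k)$.

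Call an index $i$ \emph{regular at} $x\in X$ if $b_{ij}(x)=0$ for all $j\ge1$ and
\begin{equation}\label{eq:regular}
|\psi_{ij}(x)-\ip{g_i}x|\le3\sqrt L\,M^{2-j}\qquad\text{for all }j\ge0.
\end{equation}

\begin{lemma}\label{lem:regular}
If $i$ is regular at $x$, then $f_i(x)=\ip{g_i}x$. For every integer $s\ge1$, the probability that at least $s$ indices are irregular at $x$ is at most $e^{-sM}$.
\end{lemma}

\begin{proof}
Regularity gives $\chi_{ij}(x)=1$ and $|\psi_{ij}(x)-\psi_{i,j-1}(x)|\le T_j$ for all $j\ge1$. By induction $f_{ij}(x)=\psi_{ij}(x)$, which tends to $\ip{g_i}x$.

Now condition on $g_1,\dots,g_{i-1}$. For $i'<i$, the vectors $\bar v_{i'j}(x)/(3\sqrt L)$ are then fixed and have norm at most one. Also, $\bar v_{ij}(x)$ equals $v_{ij}(x)$ times a scalar in $[0,1]$. Apply Lemma~\ref{lem:smooth}(e) and Corollary~\ref{cor:tails} with $t=M$, recalling that $\theta\ge5M$. The conditional probability that $i$ is irregular at $x$ is at most
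\[
(k+1)\sum_j\sigma_j(x)^2e^{-M^2/2}\le2kLe^{-M^2/2}=:\eta.
\]
Regularity of $i$ depends only on $g_1,\dots,g_i$. Hence any $s$ given indices are all irregular with probability at most $\eta^s$. By \eqref{eq:params}, $k\eta\le e^{2M-M^2/2}\le e^{-M}$, and a union bound finishes the proof.
\end{proof}

\subsection{Increments of the corrected map}

Fix distinct $x,y\in X$. Write
\[
r=|y-x|,\qquad u=(y-x)/r,\qquad\gamma_i=\ip{g_i}u,\qquad\Delta h=h(y)-h(x).
\]
Let $J$ be the largest integer with $\Lambda_Jr\le1$. Since $r\le1$ and $\theta\ge24$, we have $J\ge0$. Define
\begin{align*}
W_i&=\max\{|\Delta\psi_{ij}|/r:\ 1\le j\le J,\ b_{ij}(x)<1\},\\
Z_i&=\max\Big\{|\gamma_i|,\ \max_{1\le j\le J}|\Delta\psi_{ij}|/r\Big\}.
\end{align*}
Thus $W_i\le Z_i$. The variables $Z_i$ are independent, since $Z_i$ depends only on $g_i$.

\begin{lemma}\label{lem:increment}
For every $G$ and every $i$, we have $|\Delta f_i|\le r(W_i+CM^6)$.
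\end{lemma}

\begin{proof}
Let $1\le j\le J$. Clipping is nondecreasing and $1$-Lipschitz, so
\[
\Delta[\psi_{ij}-f_{i,j-1}]_{T_j}=\kappa(\Delta\psi_{ij}-\Delta f_{i,j-1})
\]
for some $\kappa\in[0,1]$. With $\omega=\kappa\chi_{ij}(x)\in[0,1]$, the recursion \eqref{eq:rec} gives
\[
|\Delta f_{ij}|\le(1-\omega)|\Delta f_{i,j-1}|+\omega|\Delta\psi_{ij}|+T_j|\Delta\chi_{ij}|.
\]
If $\omega>0$, then $b_{ij}(x)<1$, and hence $|\Delta\psi_{ij}|\le rW_i$. Induction and Lemma~\ref{lem:smooth}(d) yield
\begin{equation}\label{eq:induction}
|\Delta f_{iJ}|\le r\max\{4,W_i\}+\sum_{j=1}^JT_j|\Delta\chi_{ij}|.
\end{equation}

Suppose that $j\le J$ and $\Delta\chi_{ij}\ne0$. Then one of $B_{ij}(x),B_{ij}(y)$ is less than $1$. They differ by at most $\Lambda_jr\le1$, so both are less than $2$. Moreover, by \eqref{eq:T},
\[
T_j|\Delta\chi_{ij}|\le T_j|\Delta(B_{ij}^2)|\le144M^6r\,\big(B_{ij}(x)+B_{ij}(y)\big).
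\]
In a nonnegative sequence that at least doubles at each step, the terms below $2$ sum to at most $4$. The sum in \eqref{eq:induction} is therefore at most $8\cdot144M^6r$.

Finally, $\Lambda_{J+1}r>1$, so $|\Delta f_i-\Delta f_{iJ}|\le2\sum_{j>J}T_j\le4T_{J+1}\le576M^6r$.
\end{proof}

The next lemma is where near-orthogonality is used. It bounds the total contribution of all large increments by a constant multiple of $K^p$.

\begin{lemma}\label{lem:spikes}
Let $I_0=\{i:Z_i>M\}$. With probability at least $1-e^{-3L}$,
\[
|I_0|\le L\qquad\text{and}\qquad\sum_{i\in I_0}W_i^p\le C_pK^p.
\]
\end{lemma}

\begin{proof}
We first bound the tails of $Z_i$. By Lemma~\ref{lem:smooth}(b),
\begin{equation}\label{eq:taylor}
\big|\Delta\psi_{ij}/r-\ip{v_{ij}(x)}u\big|\le6M^jr.
\end{equation}
Let $t\ge1$. If $M^jr\le1$, then Corollary~\ref{cor:tails} gives
\[
\prob{|\Delta\psi_{ij}|/r>11t}\le\sigma_j(x)^2e^{-t^2/2}.
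\]
These probabilities sum to at most $Le^{-t^2/2}$. The other levels $j\le J$ satisfy $1<M^jr\le\sqrt L$, so there are at most $L-1$ of them. For each, the variable
\[
\Delta\psi_{ij}/r=\int_0^1\ip{v_j(g_i,x+\tau(y-x))}u\,d\tau
\]
is centered and $2$-Lipschitz in $g_i$. Applying \eqref{eq:conc} to these variables and to $\gamma_i$, we obtain $\prob{Z_i>11t}\le3Le^{-t^2/2}$. By \eqref{eq:params}, for $s\ge M$,
\[
\prob{Z_i>s}\le k^{-1}e^{M-s^2/242}\le k^{-1}e^{-s^2/300}.
\]
Thus $Y_i=Z_i^2\mathbf 1_{\{Z_i>M\}}$ satisfies $\prob{Y_i>s}\le k^{-1}e^{-s/300}$ for all $s\ge0$, and so $\E e^{Y_i/600}\le1+1/k$. By independence and Markov's inequality,
\begin{equation}\label{eq:energy}
\sum_{i\in I_0}Z_i^2\le2400L
\end{equation}
except with probability $e^{1-4L}\le e^{-3L}$. The rest of the proof is deterministic and assumes \eqref{eq:energy}. In particular, $|I_0|\le2400L/M^2\le L$.

Let $S=\{i\in I_0:W_i>\sqrt L/M\}$. Then $|S|\le2400M^2$, and
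\begin{equation}\label{eq:medium}
\sum_{i\in I_0\setminus S}W_i^p\le2400L\,(\sqrt L/M)^{p-2}\le C_pK^p,
\end{equation}
because $M^{2-p}\le C_p(\log M)^{-p/2}$.

For each $i\in S$ choose a level attaining the maximum that defines $W_i$, and let $S_j$ be the set of indices for which level $j$ is chosen. For $i\in S_j$ we have $b_{ij}(x)<1$, so
\[
|v_{ij}(x)|\le2\sigma_j(x)+2\theta\le3\sqrt L.
\]
Hence $\bar v_{ij}(x)=v_{ij}(x)$. The inequality $b_{ij}(x)<1$ then also gives
\[
|\ip{v_{ij}(x)}{v_{i'j}(x)}|\le6\theta\sqrt L\qquad\text{for }i'<i\text{ in }S_j.
\]
The largest eigenvalue of the Gram matrix of these vectors is at most its largest absolute row sum. Consequently,
\[
\sum_{i\in S_j}\ip{v_{ij}(x)}u^2\le8\sigma_j(x)^2+14\theta\sqrt L\,|S_j|.
\]
Since $M^Jr\le\theta/24$, estimate \eqref{eq:taylor} gives $W_i\le|\ip{v_{ij}(x)}u|+\theta$ for $i\in S_j$. Summing over $j$ and using Lemma~\ref{lem:smooth}(a), we get
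\[
\sum_{i\in S}W_i^2\le16K^2+30\theta\sqrt L\,|S|\le16K^2+CL/M\le CK^2.
\]
As $p>2$, this implies $\sum_{i\in S}W_i^p\le C_pK^p$. Together with \eqref{eq:medium}, it proves the lemma.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

We first compare the increments of $f$ with independent clipped Gaussian variables. We then compose $f$ with the fast Euclidean embedding.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Part (a) follows from Lemma~\ref{lem:regular}. For (b), keep the notation of Section~\ref{sec:tech} and put $\bar\gamma_i=[\gamma_i]_M$. Let $I$ consist of $I_0$ and all indices that are irregular at $x$ or at $y$. By Lemmas~\ref{lem:regular} and~\ref{lem:spikes}, with probability at least $1-3e^{-3L}$ we have
\[
|I|\le3L\qquad\text{and}\qquad\sum_{i\in I_0}W_i^p\le C_pK^p.
\]
For $i\notin I$ we have $\Delta f_i/r=\gamma_i=\bar\gamma_i$, and for $i\notin I_0$ we have $W_i\le M$. On this event, Lemma~\ref{lem:increment} gives
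\begin{equation}\label{eq:compare}
\left|\frac{\|\Delta f\|_p^p}{r^p}-\sum_{i=1}^k|\bar\gamma_i|^p\right|
\le\sum_{i\in I}\big((W_i+CM^6)^p+M^p\big)\le C_p(K^p+LM^{6p}).
\end{equation}

The variables $|\bar\gamma_i|^p$ are independent, bounded by $M^p$, and have variance at most $C_p$. By Cauchy--Schwarz and \eqref{eq:params}, their common mean differs from $\beta_p^p$ by at most $C_pe^{-M^2/4}\le C_p/k$. Bernstein's inequality shows that, with probability at least $1-2e^{-3L}$,
\begin{equation}\label{eq:bulk}
\left|\sum_{i=1}^k|\bar\gamma_i|^p-k\beta_p^p\right|\le C_p(\sqrt{kL}+LM^p).
\end{equation}
Our choice of $a$ gives
\[
K^2=\frac{4L}{a\log L},\qquad LM^{6p}=L^{p/2-(p-2)/4}\le C_p\Big(\frac L{\log L}\Big)^{p/2}.
\]
Adding \eqref{eq:compare} and \eqref{eq:bulk} proves \eqref{eq:core}.
\end{proof}

The restrictions on $k$ and $L$ in Theorem~\ref{thm:core} exclude only cases in which no correction is needed. Indeed, if $k>L^p$ or $3\le L<L_p$, then $L^{p/2}\le C_p\sqrt{kL}$. Lemma~\ref{lem:gauss} then gives both conclusions with $f=G|_X$. From now on we may therefore use that theorem for all $k\ge1$ and $L\ge3$.

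\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Phi\colon\R^d\to\R^m$ from Lemma~\ref{lem:fast}. Applying $\Psi$ takes time
\[
\mathcal O(d\log k+km)=\mathcal O(d\log k+k^2\log^4k).
\]
Condition on $\Phi$, and let $Y=\Phi X$. In the cases listed in (iii), let $f=G|_Y$. Otherwise $p>2$, and we let $f$ be the map that Theorem~\ref{thm:core} provides for $Y$. Set
\[
F=k^{-1/p}\beta_p^{-1}f\circ\Phi.
\]
Then (iii) holds by definition. Part (ii) follows from Theorem~\ref{thm:core}(a) with $s=1$, where $a_p=(p-2)/(24p)$ for $p>2$ and $a_p$ is arbitrary for $p\le2$.

For (i), use Lemma~\ref{lem:gauss} in the cases of (iii), and \eqref{eq:core} otherwise. If the constant in the assumption on $k$ is large enough, the relevant error bound is at most $\varepsilon k\beta_p^p/3$. Also, $|t-1|\le|t^p-1|$ for $t\ge0$. By a union bound, $k^{-1/p}\beta_p^{-1}f$ preserves all distances of $Y$ up to $1\pm\varepsilon/3$, except with probability $5n^2e^{-3L}\le\rho/2$.

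The map $\Phi$ preserves the distances of $X$ up to $1\pm\varepsilon/3$, except with probability $\rho/2$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$ and $(1-\varepsilon/3)^2\ge1-\varepsilon$, part (i) follows.
\end{proof}

\section{Optimality of the Target Dimension}\label{sec:opt}

The lower bound for arbitrary maps uses a net of the sphere in $\R^m$ at scale $m^{-1/2}$, as in \cite{NR}. For linear maps a net at constant scale suffices. These nets have $e^{\mathcal O(m\log m)}$ and $e^{\mathcal O(m)}$ points respectively, which accounts for the factor $\log\log n$.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Distortion is always at least one, so for the lower bounds we may assume that $n$ is large.

\emph{Lower bound for arbitrary maps.} Let $m=\lfloor\log n/\log\log n\rfloor\ge9$. Choose an $m^{-1/2}$-net $X$ of $\mathbb S^{m-1}$ with
\[
|X|\le(3\sqrt m)^m\le m^m\le n.
\]
Suppose that $F$ satisfies \eqref{eq:distortion}. Each coordinate $F_i$ is $D$-Lipschitz, so it has the $D$-Lipschitz extension $h_i(z)=\min_{x\in X}\{F_i(x)+D|z-x|\}$.

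Let $\xi$ be uniform on the sphere, and let $x^\pm\in X$ be nearest points to $\pm\xi$. Then $|x^+-x^-|\ge1$ and
\[
|F_i(x^+)-F_i(x^-)|\le|h_i(\xi)-h_i(-\xi)|+2D/\sqrt m.
\]
The function $h_i(\xi)-h_i(-\xi)$ is odd and $2D$-Lipschitz. By concentration on the sphere \cite{Ledoux}, its $L_p$ norm is at most $CD\sqrt{p/m}$. Summing over the coordinates,
\[
1\le\E\|F(x^+)-F(x^-)\|_p^p\le k\big(CD\sqrt{p/m}\big)^p.
\]
Hence $D\ge c_pk^{-1/p}\sqrt m$.

\emph{Lower bound for linear maps.} This is the argument of \cite{BDGJN} applied to a finite set. Let $m=\lfloor\log n/\log8\rfloor$. Let $X$ consist of the origin, a $1/2$-net of $\mathbb S^{m-1}$ with at most $5^m$ points, and the cube $\{\pm m^{-1/2}\}^m$. Then $|X|\le8^m\le n$.

If a matrix $A$ satisfies \eqref{eq:distortion} on $X$, the net gives $\|A\|_{2\to p}\le2D$. So every row of $A$ has Euclidean norm at most $2D$. For $\xi$ uniform on the cube, Khintchine's inequality gives
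\[
1\le\E\|A\xi\|_p^p\le k\big(CD\sqrt{p/m}\big)^p.
\]
Again $D\ge c_pk^{-1/p}\sqrt m$.

\emph{Upper bounds.} Let $X$ have at most $n$ points, put $L=\log(32n)$, and take $f$ from Theorem~\ref{thm:core}. The assumption on $k$ lets us suppose that $k\ge CL$ for a large constant $C$. Fix a pair $x,y\in X$ at distance $r>0$.

A standard Gaussian variable has absolute value at least $1/2$ with probability greater than $0.6$. By Hoeffding's inequality, at least $k/2$ coordinates of $G(x-y)$ have absolute value at least $r/2$, except with probability $e^{-3L}$. By Theorem~\ref{thm:core}(a), at most $6L\le k/4$ coordinates are changed at $x$ or at $y$, except with probability $2e^{-3L}$. Combining these facts with \eqref{eq:core}, we obtain
\[
2^{-p-2}k\le\frac{\|f(x)-f(y)\|_p^p}{r^p}\le C_p\left(k+\Big(\frac L{\log L}\Big)^{p/2}\right)
\]
except with probability $8e^{-3L}$. Since $8n^2e^{-3L}<1$, some realization satisfies these inequalities for all pairs. Rescaling it proves the upper bound on $D_p(n,k)$. The same argument with $f=G$ and Lemma~\ref{lem:gauss} proves the upper bound on $D_p^{\rm lin}(n,k)$.
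\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AF} E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations. \emph{Arch. Rational Mech. Anal.} 86 (1984).
\bibitem{AC} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.} 39 (2009).
\bibitem{AL} N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. \emph{Discrete Comput. Geom.} 42 (2009).
\bibitem{BK} S. Bamberger and F. Krahmer. Optimal fast Johnson--Lindenstrauss embeddings for large data sets. \emph{Sampl. Theory Signal Process. Data Anal.} 19 (2021).
\bibitem{BDGJN} G. Bennett, L. Dor, V. Goodman, W. B. Johnson and C. Newman. On uncomplemented subspaces of $L_p$, $1<p<2$. \emph{Israel J. Math.} 26 (1977).
\bibitem{CI} R. Chiclana and M. Iwen. Fast dimensionality reduction from $\ell_2$ to $\ell_p$. arXiv preprint, October 2025.
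\bibitem{DMS} S. Dirksen, S. Mendelson and A. Stollenwerk. Fast metric embedding into the Hamming cube. \emph{SIAM J. Comput.} 53 (2024).
\bibitem{FHRT} J. Fakcharoenphol, C. Harrelson, S. Rao and K. Talwar. An improved approximation algorithm for the 0-extension problem. \emph{SODA}, 2003.
\bibitem{FLM} T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.} 139 (1977).
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Jain} V. Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26 (1984).
\bibitem{KW} F. Krahmer and R. Ward. New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property. \emph{SIAM J. Math. Anal.} 43 (2011).
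\bibitem{LN} K. G. Larsen and J. Nelson. Optimality of the Johnson--Lindenstrauss lemma. \emph{FOCS}, 2017.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55 (1986).
\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93 (1965).
\bibitem{NR} A. Naor and K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079, 2026.
\bibitem{PVZ} G. Paouris, P. Valettas and J. Zinn. Random version of Dvoretzky's theorem in $\ell_p^n$. \emph{Stochastic Process. Appl.} 127 (2017).
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
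\bibitem{SJ} J. Spalding-Jamieson. Optimal average distortion for non-expansive embeddings of Euclidean metrics into the line: with applications to cut-matching games and vertex expansion. arXiv:2610.41945, 2026.
\bibitem{Verdu} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory} 56 (2010).
\end{thebibliography}

\end{document}
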